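# Optimal Double-Sided Bounds on the Soft Value Function from On-Policy Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate value function carries information about the optimal one. Adamczyk, Tiomkin and Kulkarni showed that in entropy-regularized reinforcement learning, any estimate confines the optimal value to an interval set by the infimum and supremum of its Bellman residual. We show, under the same hypotheses, that the infimum can be replaced by a mean and the supremum by a log-mean-exp, both taken along trajectories of the estimate's own policy. The new interval lies inside the old one, and its width is quadratic rather than linear in the residual. We then determine exactly which optimal values are consistent with a given on-policy residual law, clipping range and mixing coefficient. The results give dimension-free bounds from samples and a sharp suboptimality bound that needs neither optimism nor coverage.

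## 1 Introduction

A reinforcement learning (RL) agent often has a guess for the value function of its task. The guess may come from a related task, a composition of skills, or an earlier stage of training. Adamczyk, Tiomkin and Kulkarni (2023), hereafter ATK, turn any such guess into upper and lower bounds on the optimal value function, which they use for clipping.

Their bounds depend on the extreme values of the Bellman residual. One badly fitted state therefore widens the interval everywhere, however costly that state is to reach. In a continuous space, the extreme values are also hard to find.

This raises a question: what can be concluded about the optimal value from the residuals that the agent meets while following its own policy? Without regularization the answer is very little, since the optimal policy may go where the agent never goes. With entropy regularization, reaching a rarely visited region has a price. We compute exactly how much that price constrains the optimal value.

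**Main contributions**

1. Double-sided bounds that are never looser than those of ATK, involve no global extremum, and have second-order width (Theorem 4.1 and Corollary 4.2).
2. The exact set of possible optimal values for every on-policy residual law, clipping range and mixing coefficient (Theorems 4.3 and 4.4).
3. Sampled bounds with no dependence on dimension or smoothness, and a counterpart for un-regularized RL (Theorems 4.5 and 4.6).

As an application, we obtain a sharp bound on the loss of the estimate's policy. It settles a range of accuracies left open by Liu (2026) in the sample complexity of KL-regularized RL.

## 2 Preliminaries

Consider a Markov decision process (MDP) $\langle\mathcal S,\mathcal A,p,r,\gamma\rangle$ with standard Borel state and action spaces, bounded reward $r$, and $\gamma\in(0,1)$. Fix a prior policy $\pi_0$ and an inverse temperature $\beta\in(0,\infty)$. All functions are measurable. We write
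$$H=\frac1{1-\gamma},\qquad Pf(s,a)=\mathbb E_{s'\sim p(\cdot|s,a)}f(s'),\qquad \operatorname{sp}(f)=\sup f-\inf f .$$

The *exponential mean* of a bounded variable $X$ under a law $\lambda$ is
$$M_t^\lambda[X]=\frac1t\log\mathbb E_\lambda e^{tX}\quad(t>0),\qquad M_0^\lambda[X]=\mathbb E_\lambda X .$$
It is continuous and nondecreasing in $t$, at most $\sup X$, and 1-Lipschitz in $X$ for the supremum norm. For constants $a>0$ and $b$, it satisfies $M_t[aX+b]=aM_{at}[X]+b$.

An *estimate* is any bounded function $Q$ on $\mathcal S\times\mathcal A$. Its state value, policy, backup and residual are
$$V(s)=M_\beta^{\pi_0(\cdot|s)}[Q(s,\cdot)],\qquad \pi(da|s)=e^{\beta(Q(s,a)-V(s))}\pi_0(da|s),$$
$$\mathcal BQ=r+\gamma PV,\qquad \Delta=\mathcal BQ-Q .$$
The soft value $V^\pi$ of this policy is the bounded solution of
$$V^\pi(s)=\mathbb E_{a\sim\pi}\Big[r+\gamma PV^\pi-\frac1\beta\log\frac{d\pi}{d\pi_0}\Big]. \tag{1}$$
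The optimal value function $Q^*$ is the unique bounded fixed point of $\mathcal B$. Its state value satisfies $V^*\ge V^\pi$. We have
$$Q^*=\mathcal BQ+\gamma y,\qquad y:=P(V^*-V), \tag{2}$$
so bounding $Q^*$ amounts to bounding the *correction* $y$.

For an initial state law $\nu$, the discounted occupancy measure of $\pi$ is
$$\mu_\nu=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t),\qquad s_0\sim\nu,\quad a_t\sim\pi(\cdot|s_t).$$
We write $\mu_{s,a}$ when $\nu=p(\cdot|s,a)$. To sample from $\mu_{s,a}$, take action $a$ in state $s$ and then follow $\pi$ for a geometric number of steps.

## 3 Prior Work

We compare earlier results in three respects: (i) whether they need an extremum over the whole space, (ii) what they assume about the estimate or the data, and (iii) their order in the residual.

The main theorem of ATK states that every estimate satisfies
$$\mathcal BQ+\gamma H\inf\Delta\ \le\ Q^*\ \le\ \mathcal BQ+\gamma H\sup\Delta . \tag{3}$$
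This is the entropy-regularized form of the bounds of MacQueen (1966) and Porteus (1971). It is global and of first order. Adamczyk et al. (2024) estimate the two extrema under Lipschitz assumptions, using on the order of $\varepsilon^{-d}$ uniform samples in dimension $d$.

Averaged residuals appear in the $L_p$ bounds of Munos (2007), at the price of concentrability coefficients. Information relaxation (Brown, Smith and Sun 2010) gives upper bounds by solving a control problem for each sampled noise sequence. The exact-inference backup discussed by Levine (2018) is optimistic, but under stochastic dynamics its fixed point generally differs from $Q^*$.

Second-order bounds are known for the loss $V^*-V^\pi$. This loss is a discounted sum of divergences from the optimal policy (Mei et al. 2020). Together with (3), that identity gives the bound $\beta H^3\operatorname{sp}(\Delta)^2/8$. Zhao et al. (2025) and Hong et al. (2026) control the loss by on-policy squared errors when the estimate is optimistic. Liu (2026) uses on-policy squared residuals to analyze the plug-in estimate once $\|Q-Q^*\|_\infty\le1/(2\beta)$.

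Our arguments use several known ideas.

- The gap $Q^*-Q$ is itself an optimal soft value function (Adamczyk, Arriojas, Tiomkin and Kulkarni 2023).
- Our lower bound is the soft value of $\pi$, and its validity is standard.
- Moulin and Neu (2023, Lemma A.1) bound the relative entropy between two occupancy measures by $H$ times the average relative entropy between the policies. With the Donsker–Varadhan formula, their lemma gives another route to the upper bound in Theorem 4.1.
- Log-mean-exp residuals occur as dual objectives when the occupancy measure itself is regularized (Peters, Mülling and Altün 2010; Bas-Serrano et al. 2021).
- Our mixing condition is a strong data-processing inequality (Ahlswede and Gács 1976). Van der Laan and Kallus (2026) use such a condition for policy evaluation.

The bounds below hold for arbitrary estimates, are on-policy, and have second-order width. To our knowledge, they have not been stated before, and the exact range in Theorems 4.3 and 4.4 has no earlier counterpart.

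## 4 Results

We begin with the bound that uses only the hypotheses of (3). All proofs are in the Technical Appendix.

**Theorem 4.1 (On-policy bounds).** *Let $Q$ be any estimate in an entropy-regularized MDP. For every $(s,a)$, with $\mu=\mu_{s,a}$,*
$$\mathcal BQ(s,a)+\gamma H\,\mathbb E_\mu\Delta\ \le\ Q^*(s,a)\ \le\ \mathcal BQ(s,a)+\frac\gamma\beta\log\mathbb E_\mu e^{\beta H\Delta}. \tag{4}$$

The last term equals $\gamma H M^\mu_{\beta H}[\Delta]$. Thus the supremum in (3) becomes a soft maximum at inverse temperature $\beta H$.

**Corollary 4.2 (Second-order width).** *The interval (4) is contained in (3). Its lower end is strictly larger unless $\Delta=\inf\Delta$ holds $\mu$-almost surely. Its upper end is strictly smaller unless $\Delta=\sup\Delta$ holds $\mu$-almost surely. Its width is at most*
$$\gamma\beta H^2\min\Big\{\tfrac18\operatorname{sp}(\Delta)^2,\ \psi(\beta Hb)\operatorname{Var}_\mu(\Delta)\Big\},$$
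*where $b=\operatorname{ess\,sup}_\mu\Delta-\mathbb E_\mu\Delta$, $\psi(x)=(e^x-1-x)/x^2$, and $\psi(0)=1/2$.*

For example, take the parameters of the maze in ATK, $\gamma=0.98$ and $\beta=0.1$, and a residual of span $0.02$. The width of (3) is $0.98$, while that of (4) is at most $0.01225$.

The classical bounds can also be written with the state residual $g(s)=M_\beta^{\pi_0(\cdot|s)}[\mathcal BQ(s,\cdot)]-V(s)$ in place of $\Delta$. Theorem 4.1 improves that version too. Apply it to the estimate $\mathcal BQ-g$, which has state value $V$, backup $\mathcal BQ$ and residual $g$.

### The Exact Range of the Optimal Value

An agent may know more than the residual law. We allow two kinds of side information.

**(R) Range.** The correction $y$ takes all its values in a known closed interval $J\subseteq\mathbb R$.

**(M) Mixing.** For a known $\eta\in(0,1]$ and every state-action law $\xi$,
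$$\mathrm{KL}(\xi p\,\|\,\mu p)\le\eta\,\mathrm{KL}(\xi\,\|\,\mu).$$
Here $\mu$ is the occupancy measure in use, and $\xi p$ is the law of the next state under $\xi$.

Both conditions always hold with $J=\mathbb R$ and $\eta=1$. Earlier clipping bounds supply a bounded $J$; for instance, $[H\inf r-\sup V,\ H\sup r-\inf V]$ is always valid. Condition (M) holds whenever $p(\cdot|s,a)\ge(1-\eta)\bar\nu$ for a fixed probability law $\bar\nu$ and $\mu$-almost all $(s,a)$.

Let $\lambda$ be a compactly supported law on $\mathbb R$, and let $z$ denote a variable with that law. Write $\operatorname{clip}_J$ for the nearest-point map onto $J$, and set
$$Y_c(z)=\operatorname{clip}_J\Big(\frac{\eta z+(1-\eta)c}{1-\gamma\eta}\Big).$$
The scalar map $c\mapsto M^\lambda_{\beta/\eta}[Y_c]$ is a contraction. With $c$ its fixed point, define
$$U(\lambda,J,\eta)=\frac1\beta\log\Big[H\Big(\mathbb E_\lambda e^{\beta(z+\gamma Y_c(z))}-\gamma e^{\beta c}\Big)\Big], \tag{5}$$
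and put $U=-\infty$ if the bracket is not positive. Finally, let
$$\mathcal I(\lambda,J,\eta)=J\cap\big[H\,\mathbb E_\lambda z,\ U(\lambda,J,\eta)\big].$$

**Theorem 4.3 (Bounds with side information).** *Suppose that (R) and (M) hold with $\mu=\mu_{s,a}$, and let $\lambda$ be the law of $\Delta$ under $\mu$. Then*
$$Q^*(s,a)\in\mathcal BQ(s,a)+\gamma\,\mathcal I(\lambda,J,\eta).$$
*This interval is contained in (4). Two cases of (5) have closed forms:*
$$U(\lambda,\mathbb R,\eta)=H\,M^\lambda_\theta[z],\qquad \theta=\frac{\beta}{1-\gamma\eta}, \tag{6}$$
$$U(\lambda,J,1)=\frac1\beta\log\mathbb E_\lambda h_J(z),\qquad h_J(z)=H\max_{v\in J}\big(e^{\beta(z+\gamma v)}-\gamma e^{\beta v}\big). \tag{7}$$

Each kind of side information takes the horizon out of the exponent. In (6), $\theta$ stays bounded as $\gamma\to1$ when $\eta<1$. In (7), $h_J(z)=e^{\beta Hz}$ while $Hz\in J$, but beyond that range $h_J$ grows only at the exponential rate $\beta$.

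The next theorem shows that no point can be removed from this interval.

**Theorem 4.4 (Exactness).** *Fix any $\beta,\gamma,\eta$, any nonempty closed interval $J$, and any compactly supported law $\lambda$. For every $x\in\mathcal I(\lambda,J,\eta)$, there are an MDP, an estimate $Q$ and a pair $(s,a)$ such that (R) and (M) hold, $\Delta$ has law $\lambda$ under $\mu_{s,a}$, and*
$$Q^*(s,a)=\mathcal BQ(s,a)+\gamma x .$$
*The MDP is finite if $\lambda$ has finite support.*

In particular, Theorem 4.1 is optimal for each residual law separately. For $J=\mathbb R$ and $\eta=1$, all the constructed MDPs even give the same law to the entire sequence of residuals along a rollout from the next state.

### Sampling Error in Continuous Spaces

Since the new bounds are expectations, they can be estimated without covering the state-action space. We assume that the agent can evaluate $Q$ and $V$ and can sample from $\pi$.

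Draw $n$ independent pairs $(s_i,a_i)$ from $\mu_{s,a}$. At each pair, draw $m\ge1$ independent next states $s'$. Let $\hat\Delta_i$ be the average of the resulting temporal-difference errors $r(s_i,a_i)+\gamma V(s')-Q(s_i,a_i)$. This uses $n(H+m)$ transitions in expectation.

**Theorem 4.5 (Sampled bounds).** *Suppose that $y$ and all temporal-difference errors lie in $J=[-R,R]$. For $\delta\in(0,1)$, let $\epsilon_n=\sqrt{2\log(4/\delta)/n}$ and*
$$\hat L=\frac Hn\sum_i\hat\Delta_i-HR\epsilon_n,\qquad 
\hat U=\frac1\beta\log\Big(\frac1n\sum_i h_J(\hat\Delta_i)+\beta HRe^{2\beta R}\epsilon_n\Big).$$
*With probability at least $1-\delta$, the logarithm is defined, $\hat L\le y(s,a)\le\hat U$, and*
$$\hat L\ge H\,\mathbb E_\mu\Delta-2HR\epsilon_n,\qquad 
\hat U\le U(\lambda,J,1)+e^{3\beta R}\Big(2HR\epsilon_n+\frac{\beta H^2R^2}{2m}\Big).$$
*For deterministic dynamics, the term containing $m$ can be dropped.*

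The bounds are valid even for $m=1$, so ordinary rollouts suffice. They concern one starting pair, and a union bound extends them to a batch. The Appendix shows that an exponential dependence on $\beta R$ is unavoidable with these data.

### Extension to Un-Regularized RL

Without regularization, the cost of reaching a state can be measured by action gaps. Consider a finite MDP and any function $V$ on states. In this subsection, put
$$q=r+\gamma PV,\qquad g(s)=\max_a q(s,a)-V(s),\qquad \operatorname{gap}(s,a)=\max_{a'}q(s,a')-q(s,a).$$
Let $D(s,\tilde s)$ be the least sum of gaps along a path from $s$ to $\tilde s$ whose transitions have positive probability. Set $D(s,s)=0$, and set $D(s,\tilde s)=\infty$ if no such path exists.

**Theorem 4.6.** *Let $\mu_{s,a}$ be the occupancy measure of a policy that is greedy for $q$, and let $W(s)=\max_{\tilde s}\{Hg(\tilde s)-D(s,\tilde s)/\gamma\}$. The un-regularized optimal value satisfies*
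$$q(s,a)+\gamma H\,\mathbb E_{\mu_{s,a}}g\ \le\ Q^*(s,a)\ \le\ q(s,a)+\gamma PW(s,a).$$

Since $W\le H\max g$, this interval lies inside the un-regularized interval of ATK. A large residual affects the upper bound only if it can be reached at a small enough total gap. We make no optimality claim for this theorem.

## 5 Applications

### Suboptimality of the Estimate's Policy

The lower end of (4) is the value of $\pi$. The width of the interval therefore bounds the loss from deploying $\pi$.

**Corollary 5.1.** *Let $\nu$ be an initial state law, suppose that $\mu=\mu_\nu$ satisfies (M), and let $\theta=\beta/(1-\gamma\eta)$. Then*
$$\mathbb E_\nu[V^*-V^\pi]\ \le\ H\big(M_\theta^\mu[\Delta]-\mathbb E_\mu\Delta\big)\ \le\ \frac{H\theta}{8}\operatorname{sp}(\Delta)^2 .$$
*For every residual law, some MDP attains the first inequality.*

Taking $\eta=1$, which needs no assumption, gives $\beta H^2\operatorname{sp}(\Delta)^2/8$. This saves a factor $H$ over the general bound recalled in Section 3. The estimate $Q\equiv0$ gives the following special case.

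**Corollary 5.2.** *If rewards lie in $[0,1]$, then $V^*(s)-V^{\pi_0}(s)\le\beta H^2/8$ for every $s$. The constant $1/8$ cannot be lowered.*

In our notation, Liu (2026) proves this inequality with $\beta H^3/8$. That paper determines, up to logarithms, the generative-model sample complexity of finding an $\varepsilon$-optimal policy for $\varepsilon\lesssim\min\{H,\beta H^2\}$. For $\beta H\lesssim1$, it leaves the window $\beta H^2\lesssim\varepsilon\lesssim\beta H^3$ open. Corollary 5.2 closes this window, up to the constant at its left end: no samples are needed once $\varepsilon\ge\beta H^2/8$.

### Clipping

Both ends of (4) are obtained by evaluating the same policy. Start from the constant functions $C_0^-=\inf\Delta$ and $C_0^+=e^{\beta H\sup\Delta}$, and iterate
$$C^-_{n+1}(s,a)=\mathbb E_{s'\sim p,\,a'\sim\pi}\big[(1-\gamma)\Delta+\gamma C^-_n\big](s',a'),$$
$$C^+_{n+1}(s,a)=\mathbb E_{s'\sim p,\,a'\sim\pi}\big[(1-\gamma)e^{\beta H\Delta}+\gamma C^+_n\big](s',a').$$
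These updates are monotone $\gamma$-contractions, with $C_1^-\ge C_0^-$ and $C_1^+\le C_0^+$. Their fixed points are the two expectations in (4). Hence the intervals
$$\Big[\mathcal BQ+\gamma HC_n^-,\ \ \mathcal BQ+\frac\gamma\beta\log C_n^+\Big]$$
are nested, equal (3) at $n=0$, and converge to (4). Each contains $Q^*$ and can be used in the clipping schemes of ATK.

## 6 Discussion

We have determined what the on-policy law of the Bellman residual implies about the optimal soft value. Without side information, the answer is the interval between a mean and an exponential mean. The lower end is attained when the environment generates all variation in the residual. The upper end is attained when the agent controls that variation through one lasting decision.

The improvement over (3) has a cost: it uses rollouts or policy evaluation, whereas (3) uses one backup and a global search. We have not tested its effect on training with function approximators. It would also be useful to find the exact range when several estimates are available together, or when the interval $J$ varies with the state.

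## Technical Appendix

### Proofs

Write $K=V^*-V$, so that $y=PK$. We bound $\mathbb E_\nu K$ for an arbitrary initial law $\nu$, with $\mu=\mu_\nu$. The choice $\nu=p(\cdot|s,a)$ gives $\mathbb E_\nu K=y(s,a)$, and (2) then yields the statements about $Q^*$.

**Lemma A.** *For every $\nu$,*
$$\mathbb E_\nu[V^\pi-V]=H\,\mathbb E_\mu\Delta, \tag{8}$$
$$(1-\gamma)\,\mathbb E_\nu e^{\beta K}=\mathbb E_\mu\big[e^{\beta(\Delta+\gamma y)}-\gamma Pe^{\beta K}\big]. \tag{9}$$

*Proof.* For a bounded state function $f$, the series defining $\mu$ telescopes to give
$$(1-\gamma)\,\mathbb E_\nu f=\mathbb E_\mu[f-\gamma Pf]. \tag{10}$$
Since $\beta^{-1}\log(d\pi/d\pi_0)=Q-V$, equation (1) shows that $f=V^\pi-V$ satisfies $f(s)=\mathbb E_{a\sim\pi}[\Delta+\gamma Pf]$. Substituting in (10) proves (8).

By (2), $Q^*-Q=\Delta+\gamma y$. Therefore
$$e^{\beta K(s)}=\mathbb E_{a\sim\pi_0}e^{\beta(Q^*-V)}=\mathbb E_{a\sim\pi}e^{\beta(Q^*-Q)}=\mathbb E_{a\sim\pi}e^{\beta(\Delta+\gamma y)}.$$
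Taking $f=e^{\beta K}$ in (10) proves (9). ∎

**Proof of Theorem 4.1.** The lower bound follows from (8) and $V^*\ge V^\pi$.

For the upper bound, the weighted AM–GM inequality and Jensen's inequality give
$$e^{\beta(\Delta+\gamma y)}=(e^{\beta H\Delta})^{1-\gamma}(e^{\beta y})^\gamma\le(1-\gamma)e^{\beta H\Delta}+\gamma e^{\beta y}\le(1-\gamma)e^{\beta H\Delta}+\gamma Pe^{\beta K}.$$
Inserting this in (9), we obtain
$$e^{\beta\mathbb E_\nu K}\le\mathbb E_\nu e^{\beta K}\le\mathbb E_\mu e^{\beta H\Delta}.\qquad∎$$

**Proof of Corollary 4.2.** We have $\inf\Delta\le\mathbb E_\mu\Delta\le M^\mu_{\beta H}[\Delta]\le\sup\Delta$. The outer inequalities are equalities only in the stated cases.

The width is $\gamma H(M_t^\mu[\Delta]-\mathbb E_\mu\Delta)$ with $t=\beta H$. Hoeffding's lemma states that
$$M_t^\mu[\Delta]-\mathbb E_\mu\Delta\le t\operatorname{sp}(\Delta)^2/8. \tag{11}$$
For the variance bound, let $\bar\Delta=\Delta-\mathbb E_\mu\Delta$. Since $\psi$ is increasing on $\mathbb R$, almost surely
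$$e^{t\bar\Delta}\le1+t\bar\Delta+t^2\bar\Delta^2\psi(tb).$$
Take expectations and use $\log(1+x)\le x$. ∎

### The Exact Range

The next lemma serves both the bound and the matching construction. Let $I$ be the support of $\lambda$.

**Lemma B.** *For each $t\in[0,\beta]$, the equation $c=M^\lambda_{t/\eta}[Y_c]$ has a unique solution $c=c_t$. This solution lies in $J$ and is continuous in $t$. Define functions on $I$ by*
$$Y=Y_c,\qquad X=\frac{Y-(1-\eta)c}{\eta},\qquad k(z)=z+\gamma Y(z).$$
*Then:*

*(a) $M^\lambda_t[X]=c$.*

*(b) $(v-Y(z))(k(z)-X(z))\le0$ for all $v\in J$ and $z\in I$.*

*(c) $X(z)$ lies between $v$ and $k(z)$, endpoints included, for all $v\in J$ and $z\in I$.*

*Proof.* The map $\Gamma_t(c)=M^\lambda_{t/\eta}[Y_c]$ takes values in $J$. It is Lipschitz in $c$ with constant $\kappa=(1-\eta)/(1-\gamma\eta)<1$, so it has a unique fixed point. Continuity follows from
$$|c_t-c_{t'}|\le\frac{|\Gamma_t(c_{t'})-\Gamma_{t'}(c_{t'})|}{1-\kappa}.$$

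For (a), the scaling rule for exponential means gives $M_t[X]=(M_{t/\eta}[Y]-(1-\eta)c)/\eta=c$.

Let $Z=(\eta z+(1-\eta)c)/(1-\gamma\eta)$, so that $Y=\operatorname{clip}_J Z$. Direct calculation gives
$$k-X=\frac{1-\gamma\eta}{\eta}(Z-Y). \tag{12}$$
The projection inequality $(v-Y)(Z-Y)\le0$ now proves (b).

For (c), if $Z\in J$ then $k=X$. If $Z>\sup J$, then $Y=\sup J\ge c$, and
$$k>X=Y+\frac{1-\eta}{\eta}(Y-c)\ge Y\ge v.$$
The case $Z<\inf J$ is symmetric. ∎

**Proof of Theorem 4.3.** The lower bound was proved in Theorem 4.1, and membership in $J$ is (R). We show that $\mathbb E_\nu K\le U$. Use Lemma B with $t=\beta$, and regard $X,Y,k$ as functions of the state-action pair through $z=\Delta$.

*Step 1: use the mixing condition.* Let $d\xi/d\mu$ be proportional to $e^{\beta y/\eta}$. Then
$$\begin{aligned}
\eta\log\mathbb E_\mu e^{\beta y/\eta}&=\beta\,\mathbb E_\xi y-\eta\,\mathrm{KL}(\xi\|\mu)\\
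&\le\beta\,\mathbb E_{\xi p}K-\mathrm{KL}(\xi p\|\mu p)\ \le\ \log\mathbb E_\mu Pe^{\beta K}.
\end{aligned}$$
The first inequality is (M). The second is the Donsker–Varadhan inequality, $\mathbb E_{\rho'}f-\mathrm{KL}(\rho'\|\rho)\le\log\mathbb E_\rho e^f$ for bounded $f$.

*Step 2: linearize.* If $\eta<1$, then $(X-Y)/(1-\eta)=(Y-c)/\eta$. The equation defining $c$ thus gives $\mathbb E_\mu e^{\beta(X-Y)/(1-\eta)}=1$. By Hölder's inequality and Step 1,
$$\mathbb E_\mu e^{\beta(y+X-Y)}\le\big(\mathbb E_\mu e^{\beta y/\eta}\big)^\eta\le\mathbb E_\mu Pe^{\beta K}. \tag{13}$$
If $\eta=1$, then $X=Y$ and (13) follows directly from Step 1.

*Step 3: use the range condition.* Put $w=e^{\beta(y-Y)}$. Since $w^\gamma\le1+\gamma(w-1)$,
$$\begin{aligned}
e^{\beta(\Delta+\gamma y)}-\gamma e^{\beta(y+X-Y)}&=e^{\beta k}w^\gamma-\gamma e^{\beta X}w\\
&\le e^{\beta k}-\gamma e^{\beta X}+\gamma(w-1)(e^{\beta k}-e^{\beta X}).
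\end{aligned}$$
The last product is nonpositive by (R) and Lemma B(b). Combining this with (9), (13) and Lemma B(a) gives
$$(1-\gamma)e^{\beta\mathbb E_\nu K}\le(1-\gamma)\mathbb E_\nu e^{\beta K}\le\mathbb E_\lambda e^{\beta k}-\gamma e^{\beta c}.$$
This is the inequality $\mathbb E_\nu K\le U$.

*Step 4: comparison and closed forms.* By AM–GM,
$$\mathbb E_\lambda e^{\beta k}\le(1-\gamma)\mathbb E_\lambda e^{\beta Hz}+\gamma\mathbb E_\lambda e^{\beta Y}.$$
Also $M_\beta[Y]\le M_{\beta/\eta}[Y]=c$. Hence $e^{\beta U}\le\mathbb E_\lambda e^{\beta Hz}$, which proves containment in (4).

If $J=\mathbb R$, then $k=X$ by (12), so $U=c$. The fixed-point equation becomes $(1-\gamma\eta)c=\eta M_\theta[z]+(1-\eta)c$. Its solution is $c=HM_\theta[z]$, proving (6).

If $\eta=1$, then $Y=\operatorname{clip}_J(Hz)$. The derivative in $v$ of $e^{\beta(z+\gamma v)}-\gamma e^{\beta v}$ has the sign of $Hz-v$. Thus $Y$ is the maximizer defining $h_J$, proving (7). ∎

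**Proof of Theorem 4.4.** Fix $x\in\mathcal I(\lambda,J,\eta)$. We build an MDP whose actions are the residual values $z\in I$, and in which action $z$ has optimal value $k(z)$.

*Step 1: choose an effective temperature.* Let $\varphi_t(v)=(e^{tv}-1)/t$ for $t>0$, and $\varphi_0(v)=v$. With the functions of Lemma B at parameter $t$, define
$$F(t)=\mathbb E_\lambda[\varphi_t(k)-\gamma\varphi_t(X)]-(1-\gamma)\varphi_t(x).$$
This function is continuous on $[0,\beta]$. At $t=0$ we have $\mathbb E_\lambda X=\mathbb E_\lambda Y=c_0$, so
$$F(0)=(1-\gamma)(H\mathbb E_\lambda z-x)\le0.$$
At $t=\beta$, Lemma B(a) and (5) give
$$F(\beta)=\frac{1-\gamma}{\beta}\big(e^{\beta U}-e^{\beta x}\big)\ge0.$$
Fix $t$ with $F(t)=0$. From now on, $\varphi,c,X,Y,k$ refer to this $t$.

*Step 2: choose the action distributions.* By Lemma B(c), there is a measurable $\alpha:I\to[0,1]$ such that
$$\varphi(X)-\varphi(x)=\alpha\,\big(\varphi(k)-\varphi(x)\big). \tag{14}$$
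We take $\alpha=1$ wherever $k=x$. Define probability laws $\sigma_j$ on $I$, indexed by $j\in I\sqcup\{\circ,*\}$:
$$\sigma_\circ(dz)=\frac{1-\gamma\alpha(z)}{1-\gamma\mathbb E_\lambda\alpha}\,\lambda(dz),\qquad
\sigma_z=\alpha(z)\delta_z+(1-\alpha(z))\sigma_\circ,\qquad
\sigma_*=\int\sigma_z\,\lambda(dz).$$
Here $\delta_z$ is the point mass at $z$. These laws satisfy
$$(1-\gamma)\sigma_\circ+\gamma\sigma_*=(1-\gamma\mathbb E_\lambda\alpha)\sigma_\circ+\gamma\alpha\lambda=\lambda. \tag{15}$$

Set $v_\circ=x$, $v_z=X(z)$ and $v_*=c$. We claim that
$$M_t^{\sigma_j}[k]=v_j\quad\text{for every }j. \tag{16}$$
By (14),
$$\mathbb E_\lambda\big[(1-\gamma\alpha)(\varphi(k)-\varphi(x))\big]=F(t)=0.$$
Thus $\mathbb E_{\sigma_\circ}\varphi(k)=\varphi(x)$, which is (16) for $j=\circ$. The case $j=z$ then follows from (14). Averaging over $z\sim\lambda$ and using Lemma B(a) gives the case $j=*$.

Since $0\le t\le\beta$, equation (16) provides weights $w_j\in[0,1]$ with
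$$v_j=w_j\,M_\beta^{\sigma_j}[k]+(1-w_j)\,\mathbb E_{\sigma_j}k. \tag{17}$$
They are measurable in $j$ if we take $w_j=1$ whenever the two means agree.

*Step 3: define the MDP.* The action space is $I$. There are three kinds of states:

- a starting state $s_{\rm in}$, with prior $\lambda$;
- a state $s_j$ for each index $j$, with prior $\sigma_j$;
- a state $\bar s_z$ for each $z\in I$, with prior $\delta_z$.

Define state distributions
$$\nu_j=w_j\,\delta_{s_j}+(1-w_j)\int\delta_{\bar s_z}\,\sigma_j(dz).$$
At $s_{\rm in}$, every action has reward $0$ and next-state law $\nu_\circ$. At every other state, action $z$ has reward $z$ and next-state law $\eta\nu_z+(1-\eta)\nu_*$. This MDP is finite when $I$ is finite.

Take $Q\equiv0$, so that $V=0$, $\pi=\pi_0$ and $\Delta=r$. The distinguished pair is $(s_{\rm in},a)$ for any action $a$.

*Step 4: check the residual law.* If a state is drawn from $\nu_j$ and an action from its prior, the action has law $\sigma_j$. The actions after the start therefore form a Markov chain with initial law $\sigma_\circ$ and kernel $T(z,\cdot)=\eta\sigma_z+(1-\eta)\sigma_*$.

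The discounted law of this chain solves $\lambda'=(1-\gamma)\sigma_\circ+\gamma\lambda'T$. The solution is unique, because the right side is a contraction in total variation. Since $\lambda T=\sigma_*$, equation (15) shows that the solution is $\lambda$.

*Step 5: check the optimal value and (R).* Consider the bounded function equal to $\gamma x$ at $s_{\rm in}$, and to $k(z)$ at every pair $(s,z)$ with $s\ne s_{\rm in}$. Its state value is $M_\beta^{\sigma_j}[k]$ at $s_j$ and $k(z)$ at $\bar s_z$. By (17), the mean state value under $\nu_j$ is $v_j$.

Its backup is therefore $\gamma x$ at $s_{\rm in}$, and elsewhere it is
$$z+\gamma\big(\eta X(z)+(1-\eta)c\big)=z+\gamma Y(z)=k(z).$$
The function is a fixed point of $\mathcal B$, so it equals $Q^*$. The correction $y$ equals $x$ at $s_{\rm in}$ and $Y(z)$ elsewhere. This proves both (R) and the required value.

*Step 6: check (M).* It suffices to consider $\xi\ll\mu$, and $\mu$ gives no mass to $s_{\rm in}$. Away from $s_{\rm in}$, we have $p=\eta p'+(1-\eta)\nu_*$ for a Markov kernel $p'$. Joint convexity of relative entropy and the data-processing inequality give
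$$\mathrm{KL}(\xi p\|\mu p)\le\eta\,\mathrm{KL}(\xi p'\|\mu p')\le\eta\,\mathrm{KL}(\xi\|\mu).\qquad∎$$

Step 6 also proves the sufficient condition for (M) given in Section 4. When $J=\mathbb R$ and $\eta=1$, we have $\alpha\equiv1$ and $\sigma_\circ=\lambda$. The residual sequence is then $(z,z,\dots)$ with $z\sim\lambda$, whichever $x$ was chosen.

### Sampling Error in Continuous Spaces

**Proof of Theorem 4.5.** Write $h=h_J$ and $G=e^{2\beta R}$. The maximizer found above gives $h(0)=1$ and
$$h'(z)=\beta He^{\beta k(z)},\qquad k(z)=z+\gamma\operatorname{clip}_J(Hz).$$
The function $k$ is increasing and $H$-Lipschitz, and it is at most $2R$ on $J$. Hence $h$ is convex. On $J$, we have $|h-1|\le\beta HRG$, and $h'$ is $\beta^2H^2G$-Lipschitz.

Given $(s_i,a_i)$, the variable $\hat\Delta_i\in J$ has mean $\Delta(s_i,a_i)$ and variance at most $R^2/m$. Jensen's inequality and Taylor's theorem yield
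$$\mathbb E_\mu h(\Delta)\le\mathbb E\,h(\hat\Delta_i)\le\mathbb E_\mu h(\Delta)+\frac{\beta^2H^2GR^2}{2m}.$$
For deterministic dynamics the conditional variance is zero, so the last term is absent.

Apply Hoeffding's inequality to the averages of $\hat\Delta_i$ and of $h(\hat\Delta_i)$. With probability at least $1-4e^{-n\epsilon_n^2/2}=1-\delta$, they are within $R\epsilon_n$ and $\beta HRG\epsilon_n$ of their respective means. On this event, the claims about $\hat L$ follow from Theorem 4.1. With $U=U(\lambda,J,1)$, we also have
$$e^{\beta U}\le e^{\beta\hat U}\le e^{\beta U}+2\beta HRG\epsilon_n+\frac{\beta^2H^2GR^2}{2m}.$$
Theorem 4.3 gives $U\ge y(s,a)\ge-R$. Divide by $e^{\beta U}$ and use $\log(1+x)\le x$ to finish. ∎

**The exponential factor is necessary.** Fix $0<\varepsilon<R$ and take $Q\equiv0$. Let $(s,a)$ lead to a state with two actions, each leading to its own absorbing state. Give the second action prior probability
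$$\omega=\frac{e^{\beta\varepsilon}-1}{e^{\beta R}-1}.$$
In one task all rewards vanish, so $y(s,a)=0$. In a second task, the second action and its absorbing state pay $(1-\gamma)R$ per step, so $y(s,a)=\varepsilon$. Both tasks satisfy the hypotheses of Theorem 4.5.

The data from $n$ rollouts differ between the tasks by at most $n\omega$ in total variation. Suppose an upper bound computed from these data is valid in the second task, and is below $\varepsilon$ in the first, each with probability at least $1-\delta$. Then $n\ge(1-2\delta)/\omega$.

### Un-Regularized RL

**Proof of Theorem 4.6.** For a greedy policy $\pi$, the function $f=V^\pi-V$ satisfies $f=g+\gamma\mathbb E_{a\sim\pi}Pf$. The lower bound follows from (10) and $V^*\ge V^\pi$.

If $p(s'|s,a)>0$, then $D(s,\tilde s)\le\operatorname{gap}(s,a)+D(s',\tilde s)$ for every $\tilde s$. Hence $W(s')\le W(s)+\operatorname{gap}(s,a)/\gamma$. Choosing $\tilde s=s$ in the definition of $W$ gives $g\le(1-\gamma)W$. For every action, therefore,
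$$r+\gamma P(V+W)=V+g-\operatorname{gap}+\gamma PW\le V+g+\gamma W\le V+W.$$
Iterating the monotone Bellman operator from $V+W$ shows that $V^*\le V+W$. One more backup gives the upper bound. ∎

### Suboptimality Bounds

**Proof of Corollary 5.1.** The proof of Theorem 4.3 with $J=\mathbb R$ gives $\mathbb E_\nu K\le HM^\mu_\theta[\Delta]$. Subtract (8) and apply (11) with $t=\theta$. Equality in the first bound holds for the MDP of Theorem 4.4 with $J=\mathbb R$, $x=U$ and $\nu=\nu_\circ$. ∎

**Proof of Corollary 5.2.** Apply Corollary 5.1 with $Q\equiv0$, $\eta=1$ and $\nu=\delta_s$. Then $\pi=\pi_0$ and $\Delta=r$.

For sharpness, consider a state with two actions of equal prior probability. One earns reward $0$ forever, and the other earns reward $1$ forever. The loss of the prior at this state is $\beta^{-1}\log\cosh(\beta H/2)$. Its ratio to $\beta H^2/8$ tends to one as $\beta H\to0$. ∎
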